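# Optimal Private Frequency and Mean Estimation from One Secret Shuffle of IDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Randomized Response (JRR) correlates the perturbations of data contributors through a light trusted setup: before any data exist, their IDs are secretly shuffled. Its worst-case mean squared error is nevertheless of order $n/\varepsilon^2$, as for classical randomized response. We determine the best accuracy that this setup allows, when the whole transcript must be $(\varepsilon,\delta)$-differentially private against a collector who colludes with a constant fraction of the contributors.

For frequency estimation with small $\varepsilon$ and polynomially small $\delta$, the optimal error is $\Theta(\varepsilon^{-3}\log^2(1/\delta))$. For sums of vectors in a fixed dimension $d$, with fixed privacy parameters, it is $\Theta(1)$ for $d=1$, $\Theta(\log n)$ for $d=2$, and $\Theta(n^{1-2/d})$ for $d\ge3$. In every dimension this is polynomially below the optimal error of the single-message shuffle model, although the shuffler here never handles a report. The lower bounds allow arbitrary randomizers, report lengths and estimators.

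**Keywords:** differential privacy, correlated perturbation, frequency estimation, mean estimation, stable polynomials

## 1 Introduction

In the local model of differential privacy, contributors perturb their own data and the collector need not be trusted. This is costly. Randomized Response (RR) [27] estimates a count over $n$ contributors with mean squared error (MSE) of order $n/\varepsilon^2$, and linear growth in $n$ is unavoidable [7]. A trusted curator needs only $O(1/\varepsilon^2)$.

Zheng, Seeam, Hu, Zhang and Zhang [28] asked whether correlated perturbations can lower this cost. Their JRR mechanism pairs contributors in secret and correlates the two coins of each pair. It can be run from a single random permutation of the IDs, of which each contributor learns only her own entry. This resource is independent of the data and of the task, and it can be prepared offline. JRR improves on RR for skewed data, but not when about half of the bits are ones. Its authors leave larger groups and mean estimation to future work.

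Stronger setups are well understood. A dealer who can sample any joint noise distribution attains the accuracy of a curator [21, 26]. A shuffler that anonymizes one report per contributor attains MSE $\Theta(n^{1/3})$ for real sums [6] and $\Theta(n^{d/(d+2)})$ for vector sums [4]. Neither result answers the question that JRR raises: *how much accuracy can one secret shuffle of IDs provide?*

We answer it with matching upper and lower bounds. Table 1 shows the dependence on $n$.

**Table 1: Optimal MSE for summing vectors in $[0,1]^d$, with $d,\varepsilon,\delta$ fixed.**

| Trusted resource | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| None [7] | $n$ | $n$ | $n$ |
| One shuffle of the reports [4, 6] | $n^{1/3}$ | $n^{1/2}$ | $n^{1-2/(d+2)}$ |
| **One shuffle of the IDs (this paper)** | $1$ | $\log n$ | $n^{1-2/d}$ |
| Curator or general dealer [21] | $1$ | $1$ | $1$ |

Our contributions are the following.

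- We give the **Dealt Noise (DN)** mechanism. With the setup of JRR and one report per contributor, it estimates counts and real sums with MSE $O(\varepsilon^{-3}\log^2(1/\delta))$ on every input.
- We show that this rate is optimal, including both logarithms and already for bits. A shuffle of IDs is therefore strictly weaker than a curator.
- We determine the optimal dependence on $n$ in every fixed dimension.

Section 2 defines the model, and Section 3 presents two examples. Section 4 describes DN, and Section 5 establishes its optimality. Section 6 reviews related work, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Formulation

Contributor $j\in[n]$ holds $x_j\in\mathcal X$. For frequency estimation $\mathcal X=\{0,1\}$, and for mean estimation $\mathcal X=[0,1]^d$. The setup draws a uniformly random permutation $(c_1,\dots,c_n)$ of $[n]$ and gives $c_j$ to contributor $j$. We call $c_j$ her *card*.

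A *secret-ID protocol* consists of a randomizer $\mathcal M$ and an estimator $\hat s$. Using private coins, contributor $j$ sends $y_j\sim\mathcal M(x_j,c_j)$. The collector sees who sent each report. The error of the protocol is
$$\mathrm{MSE}=\sup_{x_1,\dots,x_n}\mathrm E\Big\|\hat s(y_1,\dots,y_n)-\sum_jx_j\Big\|_2^2 .$$
Reports may lie in any standard Borel space, and $\hat s$ may be nonlinear or biased.

### 2.2 Privacy of the Transcript

Two laws $P,P'$ are $(\varepsilon,\delta)$-*indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and conversely. Fix a collusion fraction $\gamma\in(0,1/2]$.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-*private* if the following holds for every coalition $\mathcal C$ of at most $\gamma n$ contributors. For any two datasets that differ in one input outside $\mathcal C$, the two laws of $\big(y_1,\dots,y_n,(c_j)_{j\in\mathcal C}\big)$ are $(\varepsilon,\delta)$-indistinguishable.

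Throughout, implicit constants depend only on $\gamma$ and $d$. The variance of a vector is the trace of its covariance.

### 2.3 Review of Joint Randomized Response

In JRR, the parity of a contributor's card gives a sign $R_j$. She reports truthfully with probability $p+R_j\sqrt{-\rho pq}$, where $q=1-p$ and $\rho\le0$. Thus JRR is a secret-ID protocol. If $n_1$ inputs equal one, its variance is [28]
$$\frac{pq}{(p-q)^2}\Big(n+\rho\,\frac{(2n_1-n)^2-n}{n-1}\Big).$$
At $n_1=n/2$ this is at least the variance of RR.

The privacy theorem of [28] has $\delta=0$ and concerns one report together with the colluders' truthfulness bits. Definition 1 allows $\delta>0$ and covers all reports jointly.

## 3 Impact of Dealing Noise Without Replacement

Two informal examples with binary inputs show the main idea.

**Example 1 (Fixed masks).** Write a public integer $z(c)\in[-L,L]$ on each card, so that the value $v$ appears with frequency proportional to $e^{-\varepsilon|v|}$. Take $L\approx\varepsilon^{-1}\log(1/\delta)$. Contributor $j$ reports $x_j+z(c_j)$.

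**Data utility:** The masks have a known total, so the collector learns the count exactly.

**Data privacy:** Each report alone is private. The transcript is not, because a collector who knows the other inputs can see which mask remains.

**Example 2 (A few undecided cards).** For each $v$, take $k$ cards marked $v$ and $k$ cards marked $v+1$, and mark them all "$v$ or $v+1$". The holder of such a card chooses by a fair coin.

**Data utility:** There are $4kL$ undecided cards, so the variance is $kL$ regardless of $n$.

**Data privacy:** The collector must decide whether the target's mask is $v$ or $v+1$. Binomial noise now moves mass between exactly these two entries of the mask histogram. It hides the answer once $k\approx\varepsilon^{-2}\log(1/\delta)$.

Example 2 suggests the rate $kL\approx\varepsilon^{-3}\log^2(1/\delta)$ and raises three questions.

1. What should be done when rare masks have fewer than $k$ cards?
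2. Can real and vector inputs be handled without a large rounding error?
3. Must every protocol pay separately for each of about $L$ levels?

Section 4 answers the first two, and Section 5 answers the third.

## 4 Dealt Noise

### 4.1 A General DN Mechanism

Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. For a large constant $C$, put
$$k=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil,\qquad L=\lceil C\varepsilon^{-1}\log(1/\delta)\rceil .$$
We assume that $n$ is at least a large constant times $k/\varepsilon$. The *box* is the union of the unit cubes $v+[0,1)^d$ with $v\in\{-L,\dots,L\}^d$. Let $\varphi$ be the probability density on the box with value $\varphi_v\propto e^{-\varepsilon\|v\|_1}$ on cube $v$.

A *deck* is a public multigraph with $n$ edges, loops allowed, whose nodes are subsets of the box. The cards are the edges. Contributor $j$ selects a uniformly random endpoint of her card. She draws a mask $z_j$ from $\varphi$ conditioned on that node and reports
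$$y_j=x_j+z_j .$$
The collector outputs $\sum_jy_j-n\,\mathrm Ez_1$.

### 4.2 Choice of the Deck

Let $A$ be a large constant. Cube $v$ is *heavy* if $n\varphi_v\ge Ak$, and *light* otherwise. Define
$$s(g)=\begin{cases}g^{3/2}&d=1,\\ g^2\log_2(2g)&d=2,\\ g^d&d\ge3.\end{cases}$$
For a heavy cube, let $g=2^J$ be the largest power of two with $Ak\,s(g)\le n\varphi_v$. Its *leaves* are its $g^d$ dyadic subcubes of side $1/g$. An $m$-*bundle* is a set of $8km$ parallel edges.

1. **Heavy cubes, $d\ne2$.** The nodes are the dyadic subcubes of depths $0,\dots,J$. Join each node of depth $i\ge1$ to its parent by an $m_i$-bundle. Here $m_i=\lceil2^{i/2}\rceil$ if $d=1$, and $m_i=\lceil2^{(J-i)/2}\rceil$ if $d\ge3$.
2. **Heavy cubes, $d=2$.** The nodes are the leaves. Join adjacent leaves by $m$-bundles with $m=\lceil C_0\log_2(2g)\rceil$, where $C_0$ is the constant of Lemma 1.
3. **Light cubes.** Each face-connected component of light cubes is one node, called a *lump*.
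4. **Bridges.** For any two face-adjacent cubes that are not both light, add a $1$-bundle between them. It ends at a leaf in a heavy cube, and at the lump of a light cube.
5. **Loops.** The *weight* of a node is the expected number of contributors who select it. The target weight of a lump is $n$ times its $\varphi$-mass. The leaves of a heavy cube $v$ have equal target weights, chosen so that all nodes of the cube together have weight $n\varphi_v$. Add loops until there are $n$ edges and every leaf and lump is within $1$ of its target.

Step 5 is feasible for large $A$. A heavy cube meets $O(k\,s(g))$ bundle edges and each of its leaves meets $O(k\,s(g)/g^d)$, whereas a leaf's target is at least $\frac A2k\,s(g)/g^d$. A light cube has at most $2d$ bridges, and it has $n\varphi_v\ge Ak/e$ if it has any. The weights before Step 5 are integers and the targets sum to $n$.

Every node ends with weight at least $k$. Hence a single mask has density $\tilde\varphi=(1\pm O(1/k))\varphi$.

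**Clipping for $d=1$.** Let $I$ be the union of the heavy cubes, or $I=\mathbb R$ if all cubes are heavy. Let $\mathrm{clip}$ be the projection onto the closure of $I$, and put $\theta(x)=\mathrm E\,\mathrm{clip}(x+z_1)$. Contributor $j$ first replaces $x_j$ by the point $\tilde x_j\in[0,2]$ with $\theta(\tilde x_j)=\theta(0)+x_j$. The collector outputs $\sum_j\mathrm{clip}(y_j)-n\theta(0)$. Appendix B shows that $\tilde x_j$ exists.

### 4.3 Data Privacy Analysis

**Theorem 1.** *DN is $(O(\varepsilon),O(\delta))$-private against coalitions of up to $n/2$ contributors.*

The proof is in Appendix A. Dividing $\varepsilon$ and $\delta$ by a constant gives an $(\varepsilon,\delta)$-private protocol.

### 4.4 Data Utility Analysis

**Theorem 2.** *DN is unbiased, and*
$$\mathrm{MSE}=\begin{cases}O(kL)=O\big(\varepsilon^{-3}\log^2(1/\delta)\big)&d=1,\\ O\big(kL^2\log n+kL^4\big)&d=2,\\ O\big(k^{2/d}\varepsilon^{-2}n^{1-2/d}+kL^{d+2}\big)&d\ge3.\end{cases}$$

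The proof is in Appendix B.

### 4.5 Instantiation

The deck is computed from public parameters, so only the permutation must be secret. It can be dealt by a non-colluding server or by the multiparty shuffle used in [28].

## 5 Optimality

### 5.1 Frequency Estimation

**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(\gamma)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\zeta=\max\{\delta,1/n\}\le\varepsilon^{100}$. Every $(\varepsilon,\delta)$-private secret-ID protocol for $\mathcal X=\{0,1\}$ has*
$$\mathrm{MSE}=\Omega\big(\varepsilon^{-3}\log^2(1/\zeta)\big).$$

The proof is in Appendices C and D. An arbitrary protocol has no visible masks or levels, so the two factors of Example 2 have to be recovered indirectly.

For the factor $k$, we use the fact that the posterior of the permutation is governed by a stable polynomial. Together with privacy, this shows that one contributor's card changes another's posterior by a factor of only $e^\kappa$, where $\kappa=O(\varepsilon^2/\log(1/\zeta))$. This is much stronger than the factor $e^{O(\varepsilon)}$ in the definition of privacy.

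For the factor $L$, we repeatedly replace a card by another that explains the same report with the opposite input. Privacy permits $L=\Omega(\varepsilon^{-1}\log(1/\zeta))$ such steps, and accuracy forces each step to shift the estimation error by one. A Cramér–Rao argument then gives $\mathrm{MSE}=\Omega(L/\kappa)$.

### 5.2 Mean Estimation

**Theorem 4.** *Let $\varepsilon\le1$, let $\delta\le\gamma/8$, and let $n$ be large. Every $(\varepsilon,\delta)$-private secret-ID protocol for $\mathcal X=[0,1]^d$ has MSE $\Omega(\log n)$ if $d=2$, and $\Omega(n^{1-2/d})$ if $d\ge3$.*

The proof is in Appendix E.

### 5.3 Summary of Results

**Corollary 1.**

*(a) Under the hypotheses of Theorem 3, if $\log(1/\delta)=O(\log n)$, the optimal MSE for $\{0,1\}$ and for $[0,1]$ is $\Theta(\varepsilon^{-3}\log^2(1/\delta))$.*

*(b) For fixed $\varepsilon\le1$ and $0<\delta\le\gamma/8$, the optimal MSE for $[0,1]^d$ is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n^{1-2/d})$, according as $d=1$, $d=2$ or $d\ge3$. Here the constants also depend on $\varepsilon$ and $\delta$.*

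In (b), the constant lower bound for $d=1$ already holds for a curator.

Shuffling the reports counts bits with MSE $O(\varepsilon^{-2}\log(1/\delta))$ [6, 11]. The two uses of a single shuffle are therefore incomparable. Shuffling reports is better for bits, and shuffling IDs is better for real and vector inputs when $n$ is large.

## 6 Related Work

Correlated perturbation has been studied with pairs of binary responses [24, 28] and with Gaussian noise [26]. Pathegama et al. [21] attain the optimal central cost under pure privacy with a general joint noise distribution, and they leave its secure generation open. Secure aggregation [8] and multi-message shuffling [15] also give nearly central accuracy. All of these central-accuracy results use more than one permutation of IDs.

Suresh et al. [25] use a permutation to stratify quantization noise. Eriguchi et al. [14] implement private bit sums with physical cards. Our collusion requirement parallels robust shuffle privacy [5].

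The masks of DN form a perturbed lattice. Holroyd and Soo [18] and Peres and Sly [22] studied when the deletion of a point from such a lattice can be detected, and found that dimension two is critical. We borrow two ideas from that literature: moving a missing point through several scales, and detecting it with slowly varying linear statistics. Our rates in $n$ coincide with the total squared cost of optimal matching [2], although the proofs do not use matchings.

Han and Niles-Weed [16] use permanents to compare permutation mixtures with product measures. Our lower bounds rest on negative dependence [3, 9] and on an averaging argument in the style of the pinning lemma [20].

## 7 Conclusions and Future Work

One secret shuffle of IDs reduces the worst-case error of frequency estimation from order $n/\varepsilon^2$ to $\Theta(\varepsilon^{-3}\log^2(1/\delta))$. For mean estimation it outperforms the single-message shuffle model in every fixed dimension.

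Several questions remain. Our lower bounds assume a common randomizer and a constant fraction of colluders. For $d\ge2$ we have determined the dependence on $n$, but not on $\varepsilon$ and $\delta$. For $\delta=0$, Theorem 3 shows that the error must grow with $n$, and the true rate is open. We have also assumed that every contributor reports, and we have neither optimized the constants nor evaluated DN experimentally.

## A Proof of Theorem 1

For a random integer vector $N$ with mass function $p$, define
$$\mathrm{Aff}(N,\Delta)=\sum_\nu\sqrt{p(\nu)p(\nu+\Delta)}.$$
Hellinger affinity is multiplicative on products and does not decrease under processing. So for independent $N$ and $N'$,
$$\mathrm{Aff}(N+N',\Delta+\Delta')\ge\mathrm{Aff}(N,\Delta)\,\mathrm{Aff}(N',\Delta').\tag{1}$$
Write $\mathbf e_a$ for the unit vector of node $a$.

**Lemma 1.** *Let every edge of a multigraph independently select a uniform endpoint, and let $N$ be the histogram of the selections.*

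*(a) For $m$ parallel edges between $a$ and $b$, $\mathrm{Aff}(N,\mathbf e_b-\mathbf e_a)\ge m/(m+1)$.*

*(b) There is a constant $C_0$ such that, for the $g\times g$ grid with each edge repeated $m\ge C_0\log_2(2g)$ times, $\mathrm{Aff}(N,\mathbf e_b-\mathbf e_a)\ge1/2$ for all nodes $a,b$.*

*Proof.* (a) Let $W\sim\mathrm{Bin}(m+1,\frac12)$ and $X=4W(m+1-W)/(m+1)^2\in[0,1]$. The affinity equals $\mathrm E\sqrt X$, which is at least $\mathrm EX=m/(m+1)$.

(b) We pass by Fourier duality to a phase synchronization problem, of the kind studied in [1]. Orient the grid. Encode the selections by $\omega\in\{0,1\}^M$, where $M$ counts the edge copies and $1$ means the head. On the $M$-dimensional torus with normalized Haar measure, let
$$\Psi(\beta)=2^{-M/2}\sum_\omega e^{i\langle\omega,\beta\rangle}.$$
Then $|\Psi|^2$ is the joint density of independent angles, each with density $1+\cos\beta$. Split $\Psi=\sum_\nu\Psi_\nu$ according to the value $\nu$ of $N(\omega)$, so that $\|\Psi_\nu\|_2^2=p(\nu)$.

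For a real function $\vartheta$ on the nodes, translation by its gradient $\nabla\vartheta$ multiplies $\Psi_\nu$ by $e^{i\langle\nu-N(0),\vartheta\rangle}$. Suppose that $|F|\le1$ and that, for all $\vartheta$,
$$F(\beta+\nabla\vartheta)=e^{i(\vartheta_b-\vartheta_a)}F(\beta).\tag{2}$$
Then $\int F\Psi_\nu\overline{\Psi_{\nu'}}=0$ unless $\nu'=\nu+\mathbf e_b-\mathbf e_a$. By Cauchy–Schwarz, the affinity is at least $|\mathrm EF|$, where $\beta$ has density $|\Psi|^2$.

To construct $F$, let $\theta_e\in(-\pi,\pi]$ be the argument of the average of $e^{i\beta}$ over the copies of grid edge $e$. These angles are independent and symmetric. Since $\mathrm Ee^{i\beta}=1/2$, Hoeffding's inequality gives $\Pr[|\theta_e|\ge\pi/4]=O(e^{-m/32})$ and $\mathrm E\theta_e^2=O(1/m)$.

Let $P$ be the integer flow along a path from $a$ to $b$. Let $\Gamma$ be a unit flow from $a$ to $b$ with $\|\Gamma\|_2^2=O(\log2g)$, which exists by the resistance bound for grids [10]. Write $\Gamma-P=\sum_ft_f\,\partial f$, a real combination of the boundaries of square faces. With $[\cdot]$ denoting reduction modulo $2\pi$ into $(-\pi,\pi]$, set
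$$F=\exp\Big(i\langle P,\theta\rangle+i\sum_ft_f\,[\langle\partial f,\theta\rangle]\Big).$$
This satisfies (2). It equals $e^{i\langle\Gamma,\theta\rangle}$ when all $|\theta_e|<\pi/4$. Hence
$$\mathrm{Re}\,\mathrm EF\ge1-O(\log(2g)/m)-O(g^2e^{-m/32})\ge\tfrac12$$
for large $C_0$. ∎

*Proof of Theorem 1.* Write $\approx$ for $(O(\varepsilon),O(\delta))$-indistinguishability. Fix a coalition and a target $i$ outside it. Let $H$ be the set of cards held outside the coalition. It is a uniform subset of the deck, of a fixed size at least $n/2$. Let $N$ be the histogram of the nodes selected with these cards, and let $a_i$ be the target's node. The adversary's view can be simulated from $(y_i,H,N-\mathbf e_{a_i})$ and the other inputs.

**Moving one unit.** Suppose that nodes $a$ and $b$ contain points at $\ell_\infty$-distance at most $2$. We claim that
$$(H,N-\mathbf e_a)\approx(H,N-\mathbf e_b).\tag{3}$$

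There is a route from $a$ to $b$ through at most $2d$ bridges that visits no heavy cube or lump twice. Inside each heavy cube, the route uses a tree path, or the whole grid if $d=2$. A *kit* consists of $m$ cards from every $m$-bundle on the route. Since $\sum_i1/m_i=O(1)$, Lemma 1 and (1) show that the histogram of a kit has affinity $\Omega(1)$ for the shift $\Delta=\mathbf e_b-\mathbf e_a$.

The set $H$ contains at least $km$ cards of a given $m$-bundle, except with probability $e^{-km}$. So it contains $k$ disjoint kits, except with probability $O(\delta)$. Condition on such an $H$.

Let $p$ be the mass function of a kit's histogram, and put $o(\nu)=\min\{p(\nu),p(\nu+\Delta)\}$. Then
$$\sum_\nu o(\nu)\ge\tfrac12\mathrm{Aff}^2=\Omega(1),\qquad p(\nu)\ge\tfrac12\big(o(\nu)+o(\nu-\Delta)\big).$$
Thus, with constant probability, the histogram can be generated as a random vector plus $\Delta$ times an independent fair bit. This is the Bernoulli-part decomposition [19].

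Except with probability $O(\delta)$, the $k$ kits supply $\Omega(k)$ such bits. Their sum hides a shift by one [13]. This proves (3).

**Conditioning on the target's node.** Let $P_a$ be the law of $(H,N-\mathbf e_a)$ given $a_i=a$. By exchangeability, it is the unconditional law reweighted by $N_a/\mathrm EN_a$. This factor is at most $4$. Since $\mathrm EN_a\ge k/2$, Chernoff bounds place it in $[e^{-\varepsilon},e^\varepsilon]$ except with probability $O(\delta)$. Together with (3), this gives $P_a\approx P_b$.

**Adding the report.** If the target adds her mask to $x\in[0,2]^d$, the triple $(y_i,H,N-\mathbf e_{a_i})$ has law
$$\tilde\varphi(y-x)\,dy\sum_a\Pr[a_i=a\mid z_i=y-x]\,P_a .$$
Compare this with $x'\in[0,2]^d$. If $y-x$ and $y-x'$ both lie in the box, the two densities are within a factor $e^{O(\varepsilon)}$ and the two mixtures are indistinguishable. The remaining values of $y$ have probability $O(\delta)$, by the choice of $L$. ∎

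## B Proof of Theorem 2

Attach the masks to the cards rather than to the contributors. Then $\sum_jz_j$ is a sum of independent terms, one per card. Each term has variance at most the squared diameter of the union of the card's endpoints.

In a heavy cube, the loops and grid edges contribute $O(n\varphi_v/g^2)=O(k\,s(g)/g^2)$. The tree edges contribute $O(\sum_ikm_i2^{id}4^{-i})$. The total for the cube is therefore

- $O(k)$ if $d=1$;
- $O(k\log n)$ if $d=2$;
- $O(kg^{d-2})=O\big(k^{2/d}(n\varphi_v)^{1-2/d}\big)$ if $d\ge3$.

**The case $d\ge2$.** There are $O(L^d)$ cubes, and $\sum_v\varphi_v^{1-2/d}=O(\varepsilon^{-2})$ for $d\ge3$. Bridges and lumps account for $O(kL^d)$ cards, each with variance $O(L^2)$. Summing gives the stated bounds.

**The case $d=1$.** By geometric decay, the event $E_j$ that $z_j\notin I$ or $z_j+2\notin I$ has probability $O(k/(\varepsilon n))\le1/2$. So $\theta$ has slope in $[1/2,1]$ on $[0,2]$. Hence $\tilde x_j$ exists and the estimator is unbiased. Write
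$$\mathrm{clip}(y_j)=\tilde x_j+\mathrm{clip}(z_j)+\Delta_j,\qquad|\Delta_j|\le2\cdot\mathbf 1_{E_j}.$$

Clipping is constant on each lump, so $\mathrm{Var}\sum_j\mathrm{clip}(z_j)=O(kL)$. For any array $(b_{jc})$, Hoeffding's formula [17] gives $\mathrm{Var}\sum_jb_{jc_j}\le\frac1{n-1}\sum_{j,c}b_{jc}^2$. Apply this to $b_{jc}=\mathrm E[\Delta_j\mid c_j=c]$ and add the conditional variances. We obtain
$$\mathrm{Var}\sum_j\Delta_j\le2\sum_j\mathrm E\Delta_j^2=O(k/\varepsilon)=O(kL).\qquad∎$$

## C Tools for the Lower Bounds

### C.1 The Posterior of the Permutation

A real polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. Nonnegative directional derivatives, substitutions of nonnegative linear forms, and real specializations each yield a stable or zero polynomial. A random set $S$ of fixed size $r$ is *strongly Rayleigh* if $\mathrm E\prod_{c\in S}z_c$ is stable. We use three known facts.

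- **(F1)** For strongly Rayleigh $S$, the events $\{c\in S\}$ are pairwise nonpositively correlated [9].
- **(F2)** List a strongly Rayleigh $S$ in random order as $s_1,\dots,s_r$. Every function $\phi$ satisfies $\mathrm{Var}\,\phi(S)\le\sum_j\mathrm E\,\mathrm{Var}(\phi(S)\mid(s_i)_{i\ne j})$. This restates that the down-up walk has spectral gap at least $1/r$ [3].
- **(F3)** If $Q(t)+wP(t)$ is stable, then $Q'P-QP'\ge0$ on $\mathbb R$. Indeed, $Q/P$ maps the upper half-plane into its closure.

**Lemma 2.** *Condition on one observation per contributor, where the observations are independent given the cards and each depends only on its owner's card. Suppose that all members of a set $J$ have the same likelihood function. Let $S$ be the set of their cards.*

*(a) $S$ is strongly Rayleigh.*

*(b) Suppose also that the observation of contributor $1\notin J$ is empty. For $u:[n]\to\{0,1\}$, put $N=\sum_{c\in S}u(c)$, $p_c(i)=\Pr[N=i,\,c_1=c]$ and $p=\sum_cp_c$. Then $N$ is distributed as a sum of independent Bernoulli variables, and*
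$$p_c(i)\,p(i+2)\le p_c(i+1)\,p(i+1),\qquad p_c(i+1)\,p(i-1)\le p_c(i)\,p(i).\tag{4}$$

*Proof.* (a) Let $w_j$ be the likelihood functions, with common value $\lambda$ on $J$. The polynomial $\prod_{j\notin J}(\sum_cw_j(c)\partial_c)\prod_cz_c$ is stable. Substituting $\lambda(c)z_c$ for $z_c$ gives the generating polynomial of $S$, up to normalization.

(b) By (a), $\mathrm Et^N$ has only real roots, which proves the first claim.

Let $Z$ be the polynomial in (a) before the substitution, with the derivative for contributor $1$ omitted. It is stable, multiaffine and homogeneous of degree $r+1$, where $r=|J|$. Under the substitution $z_c=\lambda(c)t_{u(c)}$, the derivative $\partial_cZ$ becomes
$$P_c=\sum_ip_c(i)\,t_1^it_0^{r-i},$$
up to a factor independent of $c$. The polynomial $Z$ becomes some $Q=\sum_iq(i)\,t_1^it_0^{r+1-i}$.

Since (4) is a closed condition, we may perturb the substitution so that each $z_c$ has positive coefficients on both $t_0$ and $t_1$. Then $Q$ and every nonzero $P_c$ have positive coefficients.

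By multiaffinity, $Q+wP_c$ is stable. Differentiate it $i$ times in $t_1$, set $t_0=1$, and apply (F3) at $t_1=0$. Repeat with the two variables exchanged. This gives
$$\frac{q(i+2)}{q(i+1)}\le\frac{p_c(i+1)}{p_c(i)}\le\frac{q(i+1)}{q(i)}.$$
The same bounds hold for the sum $p$. Comparing them at consecutive values of $i$ gives (4). ∎

The next lemma uses exponential tilting, as in [23].

**Lemma 3.** *Let $N$ be a sum of independent Bernoulli variables, with mass function $p$ and variance $\sigma^2$.*

*(a) For $0<t\le1/2$, $\ \sum_i(p(i)-e^tp(i+1))_+=\Omega\big(t\,e^{-12t^2\sigma^2}/(1+\sigma)\big)$.*

*(b) If $|i-\mathrm EN|\le\sigma^2/e-1$, then $0<p(i)^2\le e^{6/\sigma^2}p(i-1)p(i+1)$.*

*Proof.* The tilted law $p_s(i)\propto p(i)e^{si}$ is again a Bernoulli sum. For $|s|\le1$, its mean $m(s)$ and variance $m'(s)$ satisfy $m'(s)\in[\sigma^2/e,\,e\sigma^2]$. By Darroch's theorem [12], every mode of $p_s$ is within $1$ of $m(s)$.

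(a) Let $i$ be a mode of $p_{2t}$. Then $p(i+1)\le e^{-2t}p(i)$, so the $i$-th term is $\Omega(t\,p(i))$. By Jensen's inequality,
$$p(i)=p_{2t}(i)\,\mathrm Ee^{2t(N-i)}\ge p_{2t}(i)\,e^{-2t(1+2et\sigma^2)}.$$
Chebyshev's inequality gives $p_{2t}(i)=\Omega(1/(1+\sigma))$.

(b) We have $[i-1,i+1]\subseteq[m(-1),m(1)]$, so $i-1$, $i$ and $i+1$ lie in the support. The tilt $s_i=\log(p(i)/p(i+1))$ makes both $i$ and $i+1$ modes. Hence $m(s_i)\in[i,i+1]$, and likewise $m(s_{i-1})\in[i-1,i]$. Therefore $s_i-s_{i-1}\le2e/\sigma^2$. ∎

### C.2 An Experiment with Colluders

Fix an $(\varepsilon,\delta)$-private protocol with MSE at most $V$. Draw the inputs independently and uniformly from $\mathcal X$. Let $\mu$ be the law of one report. Let $a_y(dx,c)$ be the posterior of a contributor's input and card given only her report $y$, and let $a_y(c)$ be its card marginal. By Bayes' rule,
$$\Pr[x_j\in dx,\ y_j\in dy\mid c_j=c]=n\,a_y(dx,c)\,\mu(dy).\tag{5}$$
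The *label* $u_y(c)$ is a point of $\mathcal X$ nearest to $\mathrm E[x_j\mid y_j=y,c_j=c]$.

**Roles and pools.** Put $\alpha=\gamma/4$ and let $\beta\in[0,2\alpha]$. Independently, each contributor is a *helper* with probability $\alpha$, *exposed* with probability $\beta$, and *active* otherwise.

Draw independent *probes* $\tilde y_1,\tilde y_2,\ldots\sim\mu$. Fix functions $\lambda_y:[n]\to[0,1]$ with $\lambda_y\le\Lambda a_y$, for a parameter $\Lambda$. A helper with card $c$ tosses independent coins with success probabilities $\lambda_{\tilde y_1}(c),\lambda_{\tilde y_2}(c),\dots$. She joins *pool* $i$ if her first success is the $i$-th coin.

**Records.** At *stage* $l$, the first $l$ probes are known, and each contributor has a record and a value.

| Contributor | Short record | Value |
|---|---|---|
| Active | role and report | $x_j$ |
| Helper in a pool $i\le l$ | role and $i$ | $u_{\tilde y_i}(c_j)$ |
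| Exposed, or any other helper | role and card | $0$ |

Her *long record* is her short record together with her value. Let $T$ be the sum of all values, and put
$$D=T-\mathrm E[T\mid\text{short records}],\qquad\Phi_l(\beta)=\mathrm E\|D\|^2 .$$

**Private views.** Consider $y_j$ together with the other contributors' roles, inputs and reports, and the cards of those others who are not active. More than $\gamma n$ contributors are inactive with probability $e^{-\Omega(n)}$. So this view is $(\varepsilon,\delta')$-differentially private in $x_j$, where $\delta'=\delta+e^{-\Omega(n)}$. We call any randomized function of it a *private view* of $j$. In particular, $y_j$ together with the others' long records is one.

**The residual.** Fix $j$, and let $T^-$ be the sum of the others' values. Conditioning on the others' short records, define
$$U(c)=\mathrm E[T^-\mid c_j=c],\qquad G(y)=\mathrm E[T^-+x_j\mid y_j=y],\qquad\chi(x,y,c)=U(c)+x-G(y).$$
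Put $\eta_l(\beta)=\mathrm E\|\chi(x_j,y_j,c_j)\|^2$.

**Lemma 4.** *(a) $\Phi_0\le V$, $\ \frac{d}{d\beta}\Phi_l=-n\eta_l$, and $\mathrm E\|x_j-u_{y_j}(c_j)\|^2\le2\eta_l$.*

*(b) $\Phi_{l+1}\le\Phi_l+6\Lambda\eta_l$.*

*Proof.* (a) At stage $0$, simulate inputs and reports for the inactive contributors from their cards. Run $\hat s$ and subtract the simulated inputs. This estimates $T$ with MSE at most $V$.

If $j$ is exposed, then $D=T^--U(c_j)$. If $j$ is active, then $D=T^--U(c_j)+\chi(x_j,y_j,c_j)$, and the last term is orthogonal to $T^--U(c_j)$. So exposing $j$ lowers $\mathrm E\|D\|^2$ by exactly $\eta_l$. Differentiating the product law of the roles gives the second claim.

Finally, $\eta_l\ge\mathrm E\,\mathrm{Var}(x_j\mid y_j,c_j)$, because $\chi-x_j$ depends on contributor $j$ only through $(y_j,c_j)$. For the cube, the label is the posterior mean. For bits, rounding the posterior mean at most doubles its squared error.

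(b) Write $y=\tilde y_{l+1}$. Let $S$ be the set of cards in pool $l+1$, and let $\mathcal G$ denote the short records at stage $l+1$. Given $\mathcal G$ and the cards of this pool, the posterior mean of the new total is
$$\phi(S)=\mathrm E[T\mid\text{short records at stage }l]+\sum_{c\in S}u_y(c),$$
where $T$ is the total at stage $l$. Hence $\Phi_{l+1}=\Phi_l+\mathrm E\,\mathrm{Var}(\phi(S)\mid\mathcal G)$.

By Lemma 2(a), we may apply (F2) given $\mathcal G$. As a function of the card of pool member $j$, $\phi$ equals $\chi(u_y(c_j),y,c_j)$ plus a term that does not depend on that card. Contributor $j$ joins the pool with probability at most $\Lambda a_y(c_j)$. Therefore, by (5),
$$\mathrm E\,\mathrm{Var}(\phi\mid\mathcal G)\le\sum_j\mathrm E\big[\Lambda a_y(c_j)\,\|\chi(u_y(c_j),y,c_j)\|^2\big]=\Lambda\,\mathrm E\|\chi(u_{y_1}(c_1),y_1,c_1)\|^2 .$$
By (a), the last expectation is at most $2\eta_l+4\eta_l$. ∎

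## D Proof of Theorem 3

We may assume $V\le\varepsilon^{-3}\log^2(1/\zeta)$. Put
$$\tau=\zeta^{1/10}\le\varepsilon^{10},\qquad R=\Lambda=\lfloor n^{1/4}\rfloor,\qquad\lambda_y=\min\{1,Ra_y\}.$$
Each of $\sqrt{V/n}$, $\sqrt{\delta'(V+1)}$, $R^2/n$ and $\sqrt{\log n/R}$ is $O(\tau)$. Taking $\varepsilon_0$ small also makes $n$ large.

### Step 1: Choosing a stage

Let $\beta_l=l\alpha/R$. By the mean value theorem, some $\beta\in[\beta_l,\beta_{l+1}]$ has $n\eta_l(\beta)\le R\,\Phi_l(\beta_l)/\alpha$. Each $\Phi_l$ is nonincreasing, so Lemma 4(b) gives
$$\Phi_{l+1}(\beta_{l+1})\le\Big(1+\frac{6R^2}{\alpha n}\Big)\Phi_l(\beta_l).$$
Thus $\Phi_l(\beta)\le2V$ for all $l\le R$ and $\beta\in[\alpha,2\alpha]$. The average of $\eta_l$ over this interval is at most $2V/(\alpha n)$.

Let $\mathsf H_l$ be the entropy of $c_1$ given the others' long records at stage $l$. The records at stage $l+1$ can be generated from those at stage $l$, so $0\le\mathsf H_l\le\mathsf H_{l+1}\le\log n$. By Markov's inequality, we can fix $\beta\in[\alpha,2\alpha]$ and $l<R$ with
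$$\mathrm ED^2\le2V,\qquad\eta_l=O(V/n),\qquad\mathsf H_{l+1}-\mathsf H_l\le3\log n/R.\tag{6}$$
From now on, records refer to stage $l$ unless stated otherwise.

### Step 2: Planting a contributor in a pool

Write $y=\tilde y_{l+1}$, and *mark* the members of pool $l+1$ among contributors $2,\dots,n$. Let $S$ be the set of marked cards. The *configuration* $\mathcal A$ consists of the first $l+1$ probes and the multiset of long records of contributors $2,\dots,n$, with their marks. Call this experiment $\mathbb P$.

In a second experiment $\mathbb Q$, the probe $y$ is the true report $y_2$. Contributor $2$ is entered in $\mathcal A$ as a marked helper with card $c_2$. We claim that for $x\in\{0,1\}$ and every function $\psi(\mathcal A)\in[0,1]$,
$$\mathrm E_{\mathbb Q}[\psi\mid x_2=x]=(1\pm6\varepsilon/\alpha)\,\mathrm E_{\mathbb P}\psi\pm O(\tau).\tag{7}$$

Put $\Xi_x=\sum_{c\in S}a_y(x,c)/(\alpha\lambda_y(c))$. Exchangeability and (5) give
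$$\mathrm E_{\mathbb P}[\Xi_x\psi]=\frac{n-1}n\,\mathrm E_{\mathbb Q}\Big[\mathbf 1_{x_2=x}\,\psi\prod_{i\le l}\big(1-\lambda_{\tilde y_i}(c_2)\big)\Big]=\mathrm E_{\mathbb Q}[\mathbf 1_{x_2=x}\psi]\pm O(\tau),\tag{8}$$
since $\mathrm E\lambda_{\tilde y_i}(c)\le R/n$ for each $c$.

Write $X\simeq_tX'$ if $\mathrm E_{\mathbb P}(|X-X'|-t)_+=O(\tau)$. By (8), it suffices to prove $\Xi_x\simeq_{3\varepsilon/\alpha}1/2$.

Let $H$ be the set of all helpers' cards, including contributor $1$'s if she is a helper. It contains each card independently with probability $\alpha$. For a function on cards, its value on a set denotes the sum over that set. Put $b=a_y(1,\cdot)-a_y(0,\cdot)$.

The joint law of a contributor's input, her report and the set of the other helpers' cards is $\mu(dy)\Pr[H]\,a_y(x,H^c)/(1-\alpha)$. Privacy therefore gives
$$\mathrm E\big(a_y(x,H^c)-e^\varepsilon a_y(1-x,H^c)\big)_+\le\delta',$$
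so $b(H^c)\simeq_\varepsilon0$. Privacy of the report alone gives $b([n])\simeq_\varepsilon0$. Hence $b(H)\simeq_{2\varepsilon}0$ and $a_y(x,[n])\simeq_{\varepsilon/2}1/2$.

The positive and negative parts $b_\pm$ have disjoint supports, so $b_+(H)$ and $b_-(H)$ are independent given $y$. Jensen's inequality yields $b_\pm(H)\simeq_{2\varepsilon}\alpha\,b_\mp([n])$.

The expected $\ell_1$-distance from $b_+$ to $a_y(1,\cdot)$ is the probability that a label differs from the input. The same holds for $b_-$ and $a_y(0,\cdot)$. This probability is $O(\tau)$ by Lemma 4(a). Consequently,
$$a_y(x,H)\simeq_{3\varepsilon}\alpha/2 .$$

Define $\Xi'_x\ge\Xi_x$ by extending the sum to all helpers whose coin $l+1$ succeeds. Then $\mathrm E\Xi'_x=1/2$, so (8) with $\psi=1$ gives $\Xi'_x\simeq_0\Xi_x$. Given $(y,H)$, the variable $\Xi'_x$ has mean $a_y(x,H)/\alpha$ and variance at most $1/(\alpha^2R)$. Thus $\Xi_x\simeq_{3\varepsilon/\alpha}1/2$, which proves (7).

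### Step 3: The pool's label count has large variance

Let $\mathcal F$ be $\mathcal A$ with the marked cards erased and their number kept. Let $N=\sum_{c\in S}u_y(c)$. Under $\mathbb P$, let $p$ and $\sigma^2$ be the mass function and variance of $N$ given $\mathcal F$.

Under $\mathbb Q$, put $N'=N-u_y(c_2)$. Then $(\mathcal F,N')$ is a private view of contributor $2$. Also $N'=N-x_2$ except with probability $O(\tau)$.

Apply (7) with $x=0$, then privacy, then (7) with $x=1$. For some $t=\Theta(\varepsilon)$ and every $\psi\in[0,1]$, we obtain
$$\mathrm E_{\mathbb P}\psi(\mathcal F,N)\le e^t\,\mathrm E_{\mathbb P}\psi(\mathcal F,N-1)+O(\tau).$$
Equivalently, $\mathrm E_{\mathbb P}\sum_i(p(i)-e^tp(i+1))_+=O(\tau)$. Set
$$\sigma_0^2=\frac{\log(1/\tau)}{48t^2},\qquad\kappa=\frac6{\sigma_0^2}=\Theta\Big(\frac{\varepsilon^2}{\log(1/\zeta)}\Big).$$
Lemma 2(b) and Lemma 3(a) give
$$\mathbb P[\sigma\le\sigma_0]=O(\tau^{3/4}\sigma_0/\varepsilon)=O(\sqrt\tau).\tag{9}$$

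### Step 4: Two contributors interact weakly

For random measures on a finite set, write $\rho\preceq_s\rho'$ if $\mathrm E\sum(\rho-e^s\rho')_+=O(\sqrt\tau)$.

Under $\mathbb P$, let $\rho_i$ be the law of $c_1$ given $\mathcal F$ and $N=i$. Let $\rho^*$ be its law given $\mathcal A$. The pair $(\mathcal F,N)$ amounts to the probes and the multiset of long records at stage $l+1$. So (6) and Pinsker's inequality give $\mathrm E\|\rho^*-\rho_N\|_1=O(\tau)$.

By (9) and Bernstein's inequality, with probability $1-O(\sqrt\tau)$ we have $\sigma>\sigma_0$ and Lemma 3(b) applies at both $N-1$ and $N$. On this event, (4) shows that $\rho_{N-1}$ and $\rho_N$ are pointwise within a factor $e^\kappa$.

Both conclusions transfer to $\mathbb Q$ by (7). Since $N'\in\{N-1,N\}$, under $\mathbb Q$ we have
$$\rho^*\preceq_\kappa\rho_{N'},\qquad\rho_{N'}\preceq_\kappa\rho^*.$$

Let $\mathcal B$ consist of the first $l$ probes and the long records of contributors $3,\dots,n$. Under $\mathbb Q$, $\rho^*$ is the law of $c_1$ given $(\mathcal B,y_2,x_2,c_2)$. In contrast, $\rho_{N'}$ is independent of $(x_2,c_2)$ given $(\mathcal B,y_2)$.

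Average the second relation over $(x_2,c_2)$. This gives $\rho_{N'}\preceq_\kappa\bar\rho$, where $\bar\rho$ is the law of $c_1$ given $(\mathcal B,y_2)$. Hence $\rho^*\preceq_{2\kappa}\bar\rho$.

The last relation compares the conditional joint law of $c_1$ and $(x_2,c_2)$ with the product of its marginals, so it is symmetric in these two variables. Let $q$ be the law of $(x_2,c_2)$ given $(\mathcal B,y_2,c_1)$, and let $\bar q$ be its law given $(\mathcal B,y_2)$. We have shown that
$$\mathrm E\Delta=O(\sqrt\tau),\qquad\text{where }\Delta=\sum_{x,c}\big(q(x,c)-e^{2\kappa}\bar q(x,c)\big)_+ .\tag{10}$$

### Step 5: Moving a card through many levels

For a law $h$ on cards, let $q_h(x,c\mid y)\propto h(c)a_y(x,c)$, with input marginal $q_h(x\mid y)$. Put
$$w_h(y)=\max\{q_h(1\mid y),\ e^{-\varepsilon}q_h(0\mid y)\}\ge\tfrac13 .$$
Consider the following move from a card $c$.

1. Draw $y\sim\mathcal M(0,c)$.
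2. Survive with probability $q_h(1\mid y)/w_h(y)$.
3. If surviving, move to $c'$ with probability proportional to $q_h(1,c'\mid y)$.

By (5), the move sends the measure $fh$ to $(K_hf)h$, where
$$(K_hf)(c')=\mathrm E_{y\sim\mathcal M(1,c')}\Big[\frac{\sum_cq_h(0,c\mid y)f(c)}{w_h(y)}\Big].\tag{11}$$
For $f\ge0$, it follows that $\mathrm E_hK_hf\le\mathrm E_hf$ and $\|K_hf\|_\infty\le e^\varepsilon\|f\|_\infty$.

In this appendix, set
$$L=\Big\lfloor\frac{\log(1/\tau)}{10\varepsilon}\Big\rfloor,\qquad B=e^{\varepsilon L}\le\tau^{-1/10},$$
so that $\kappa L=\Theta(\varepsilon)$. For contributor $j$, let $h$ be the law of $c_j$ given the others' long records. Put $f_i=K_h^i\mathbf 1$ and $F_j=f_L(c_j)\le B$.

Started from $h$, the move dies with expected probability $2\,\mathrm E(q_h(0\mid y_j)-e^\varepsilon q_h(1\mid y_j))_+$. This is at most $\delta'$, by privacy. Hence
$$1-LB\delta'\le\mathrm Ef_i(c_j)\le1\qquad(i\le L).\tag{12}$$

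Let $D(c)=T^--U(c)$ be the value of $D$ when $j$ is exposed with card $c$. Then $\mathrm ED(c_j)=0$ and $\mathrm ED(c_j)^2\le2V/\beta$. A surviving move satisfies
$$D(c')-D(c)=1+\chi(0,y,c)-\chi(1,y,c').$$

Start the move from $f_ih$, where $i<L$. The measure of $(y,c)$ is at most $B$ times the law of $(y_j,c_j)$ given $x_j=0$. As in (11), the measure of $(y,c')$ is at most $B$ times that law given $x_j=1$. So the two residuals contribute $O(B\sqrt{\eta_l})$ in expectation. By Cauchy–Schwarz, the integral of $D$ over the mass that dies is $O(B\sqrt{\delta'V})$. Therefore
$$\mathrm E[f_{i+1}(c_j)D(c_j)]=\mathrm E[f_i(c_j)D(c_j)]+\mathrm Ef_{i+1}(c_j)\pm O(B\tau).$$
Summing over $i$ and using (12) gives
$$\mathrm E[(F_j-1)D(c_j)]\ge L/2 .\tag{13}$$

### Step 6: The second moment

Condition on contributors $1$ and $2$ both being exposed. Then $F_2$ is computed from the law $h$ of $c_2$ given $(\mathcal B,c_1)$. Let $\bar h$ be the law of $c_2$ given $\mathcal B$, and put $\bar f_i=K_{\bar h}^i\mathbf 1$. The posteriors $q_h$ and $q_{\bar h}$ are the laws $q$ and $\bar q$ of (10).

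Their total variation distance is at most $3\kappa+\Delta$, so $w_{\bar h}\le(1+9\kappa+3\Delta)\,w_h$. Substituting this and (10) into (11) gives
$$(K_h\bar f_i)(c')\le e^{11\kappa}\bar f_{i+1}(c')+O(B)\,\mathrm E_{y\sim\mathcal M(1,c')}\Delta .$$
For $c'=c_2$, the last term has expectation $O(B\sqrt\tau)$. The operator $K_h$ is positive and does not increase $h$-mass. By induction,
$$\mathrm E\big(F_2-e^{11\kappa L}\bar f_L(c_2)\big)_+=O(LB\sqrt\tau).$$

Now $\mathrm E[F_1\mid\mathcal B,c_2]\le1$ and $\mathrm E\bar f_L(c_2)\le1$. Hence
$$\mathrm EF_1F_2\le e^{11\kappa L}+O(LB^2\sqrt\tau)=1+O(\varepsilon).$$
Under the present conditioning, (12) still gives $\mathrm EF_j\ge1-LB\delta'/\beta$. So $\mathrm E(F_1-1)(F_2-1)\le O(\varepsilon)$.

Remove the conditioning and put $\xi=\sum_{j\text{ exposed}}(F_j-1)$. By (13), $\mathrm E\,\xi D\ge\beta nL/2$. Also
$$\mathrm E\xi^2\le nB^2+O(n^2\varepsilon)=O(n^2\varepsilon).$$
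By Cauchy–Schwarz,
$$2V\ge\mathrm ED^2\ge\frac{(\mathrm E\,\xi D)^2}{\mathrm E\xi^2}=\Omega\Big(\frac{L^2}\varepsilon\Big)=\Omega\Big(\frac{\log^2(1/\zeta)}{\varepsilon^3}\Big).\qquad∎$$

## E Proof of Theorem 4

Use the experiment of Appendix C.2 with one probe $y$. Let $\theta=1/100$, and take $\lambda_y(c)=\mathbf 1\{a_y(c)\ge\theta/n\}$ and $\Lambda=n/\theta$. By Lemma 4(a), some $\beta\in[0,\alpha]$ has $\eta_0\le V/(\alpha n)$. For this $\beta$, Lemma 4(b) gives $\Phi_1=O(V)$.

Define $\mathbb P$, $\mathcal A$, $S$ and $\mathcal F$ as in Steps 2 and 3 of Appendix D, with $l=0$ and with all $n$ contributors included. Since $\mathcal F$ contains the active inputs,
$$\mathrm E\,\mathrm{Var}\Big(\sum_{c\in S}u_y(c)\,\Big|\,\mathcal F\Big)\le\Phi_1=O(V).\tag{14}$$

**Slowly varying statistics are predictable.** Given $\mathcal F$, the set $S$ is strongly Rayleigh and has fixed size. By (F1), the weights $w_{cc'}=-\mathrm{Cov}(\mathbf 1_{c\in S},\mathbf 1_{c'\in S}\mid\mathcal F)$ are nonnegative for $c\ne c'$. Every function $f$ satisfies
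$$\mathrm{Var}\Big(\sum_{c\in S}f(c)\,\Big|\,\mathcal F\Big)=\sum_{c<c'}w_{cc'}\|f(c)-f(c')\|^2 .\tag{15}$$

Let $g:\mathbb R^d\to[0,1]$ be Lipschitz with compact support, and put $\mathcal E(g)=\int\|\nabla g\|^2$. For all $u,u'$,
$$\int\big(g(u-z)-g(u'-z)\big)^2dz\le\|u-u'\|^2\,\mathcal E(g).$$
Define
$$W(z)=\sum_{c\in S}g(u_y(c)-z),\qquad\mathrm{err}(z)=W(z)-\mathrm E_{\mathbb P}[W(z)\mid\mathcal F].$$
Let $E_z$ be the event $|\mathrm{err}(z)|\ge1/2$. By (14), (15) and Chebyshev's inequality,
$$\omega:=\int_{[0,1]^d}\mathbb P[E_z]\,dz=O(V\mathcal E(g)).$$

**The attack.** Let $\mathbb Q$ plant contributor $2$ as before, with $y=y_2$. We have $\mathbb Q[\lambda_y(c_2)=0]\le\theta$. For $\psi\ge0$, exchangeability and (5) give
$$\mathrm E_{\mathbb Q}[\lambda_y(c_2)\,\psi(\mathcal A,x_2)]=\frac1\alpha\mathrm E_{\mathbb P}\int\psi(\mathcal A,x)\,a_y(dx,S)\le\frac1\alpha\mathrm E_{\mathbb P}\int\psi(\mathcal A,x)\,a_y(dx,[n]).$$

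Let $z$ be uniform on $[0,1]^d$ and independent of everything else. By privacy of a single report, $(y_2,x_2)$ and $(y_2,z)$ are $(\varepsilon,\delta)$-indistinguishable. Therefore
$$\mathbb Q[E_z]\le\theta+\omega/\alpha,\qquad\mathbb Q[E_{x_2}]\le\theta+(e\omega+\delta)/\alpha .$$

Put $r=\sqrt{2V/(\alpha\theta n)}$. By Lemma 4(a), $\|u_y(c_2)-x_2\|\le r$ with probability at least $1-\theta$. If $r>\theta/2$, then $V=\Omega(n)$ and we are done. Otherwise, take $g$ equal to $1$ within distance $r$ of the origin and $0$ beyond distance $\theta$. The function
$$\hat g(z)=\mathrm E_{\mathbb P}[W(z)\mid\mathcal F]-\sum_{c\in S\setminus\{c_2\}}g(u_y(c)-z)=g(u_y(c_2)-z)-\mathrm{err}(z)$$
is a private view of contributor $2$. It satisfies
$$\mathbb Q[\hat g(x_2)>\tfrac12]\ge1-2\theta-\frac{e\omega+\delta}\alpha,\qquad\mathbb Q[\hat g(z)>\tfrac12]\le2\theta+\frac\omega\alpha .$$

By privacy, the first probability is at most $e$ times the second, plus $\delta'$. Since $\delta\le\alpha/2\le1/16$, this forces $\omega=\Omega(1)$. Hence
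$$V\,\mathcal E(g)=\Omega(1).$$

**Choosing $g$.** For $d=2$, let $g$ be linear in $\log\|z\|$ between the radii $r$ and $\theta$. Then $\mathcal E(g)=2\pi/\log(\theta/r)$, so $V=\Omega(\log(\theta/r))$. Either $V\ge\sqrt n$ or $\log(\theta/r)=\Omega(\log n)$, and in both cases $V=\Omega(\log n)$.

For $d\ge3$, let $g$ be linear in $\|z\|$ between the radii $r$ and $2r$. Then $\mathcal E(g)=O(r^{d-2})$, so $V\,(V/n)^{(d-2)/2}=\Omega(1)$. This gives $V=\Omega(n^{1-2/d})$. ∎
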